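# Trading algorithms with many latent alpha factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ latent regime-switching factors drive prices, the filter behind the optimal trading strategy has at least $2^k$ states. We study what can be achieved without it, for diffusive prices, independent factors, linear price impact and arbitrary loadings.

First, suppose the factors are identically distributed with exponentially decaying forecasts, and costs are proportional to the covariance matrix. Then the worst case for a linear strategy is a market with one factor. For symmetric two-state factors, the Kalman strategy earns at least $3/4$ of the optimal gain on every horizon. Its sharp long-run guarantee is an explicit constant close to $0.88$.

Second, for different factors and general quadratic costs, we compute an $\varepsilon$-optimal strategy in polynomial time under a spectral condition on the signal strength. Its threshold is sharp for computing the filter along arbitrary price paths, which becomes NP-hard beyond it.

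Finally, under a standard cryptographic assumption, there are markets outside both regimes in which every efficient strategy earns a vanishing fraction of the optimal gain.

## 1. Introduction

The "curse of dimensionality" (Bellman, 1957) arrives early for a trader who learns from prices. With one hidden regime to follow, she updates a few probabilities. With a hundred, each affecting many assets, Bayes' rule asks her to update $2^{100}$. It does not help that the regimes evolve independently, because they compete to explain the same price moves and so become dependent under her posterior.

Casgrain and Jaimungal (2019) solve the trading problem for one asset and one latent Markov chain. They find that learning the chain has considerable value, and they name multiple assets and multiple latent factors as a direction for further work. Their formula for the trading speed extends to that setting. The difficulty is to evaluate it, or to know how much is lost by using something simpler.

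This paper addresses both questions. We take the factors to be independent and let them enter the drift of a diffusive price through an arbitrary loading matrix. Price jumps and price-dependent drifts, which Casgrain and Jaimungal also allow, are not treated.

Earlier work on trading with signals includes Gârleanu and Pedersen (2013), who obtain linear strategies for observed mean-reverting factors, and Cartea and Jaimungal (2016), who express the optimal speed through expected future order flow. Al-Aradi and Jaimungal (2019) study many assets driven by one hidden chain, and Eccles and Lee (2026) study latent Gaussian factors. The preprint *Learning to Filter and Control* (2026) treats one hidden two-state chain per asset with diagonal volatility, in which case the filters decouple.

In statistics, our signal is a factorial hidden Markov model (Ghahramani and Jordan, 1997). Rebeschini and van Handel (2015) and Rimella and Whiteley (2022) prove dimension-free error bounds for approximate filters when the observations depend locally on the hidden coordinates. Dense loadings have no such locality.

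For Ising models, Bauerschmidt and Bodineau (2019), Eldan, Koehler and Zeitouni (2022) and Chen and Eldan (2022) replace locality by a spectral condition. Galanis, Kalavasis and Kandiros (2024) show that this condition is computationally sharp. We adapt their methods to posteriors on paths.

We obtain three results.

1. **One factor is the worst case for linear strategies** (Theorem 3.2). This holds for identically distributed factors with exponentially decaying forecasts and costs proportional to covariance, at any signal strength. For symmetric two-state factors, the best linear strategy earns at least 75% of the optimal gain, and about 88% in the long run.
2. **The optimum is computable below a spectral threshold** (Theorem 4.2). Here the factors may differ and the cost matrices are general. The threshold cannot be raised for algorithms that must work on every price path, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5.1).
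3. **Some restriction is necessary** (Theorem 5.2). If injective modular knapsack functions are one-way, no efficient strategy earns a fixed fraction of the optimal gain in all such markets, even on prices generated by the model.

The paper is organized as follows. Section 2 sets out the model. Section 3 reduces the many-factor comparison to one factor. Section 4 gives the algorithm, and Section 5 the two hardness results. Section 6 contains a numerical example. Proofs are in the appendices.

## 2. The Model

### 2.1 Asset Midprice Dynamics

There are $d$ assets and $k$ latent factors $\Theta=(\Theta^1,\dots,\Theta^k)$. The factors are independent continuous-time Markov chains. Factor $j$ takes values in a finite subset of $[-1,1]$ and has generator $C^j$. The unaffected midprice satisfies

$$dF_t=B\,\Theta_t\,dt+\Sigma^{1/2}dW_t,\qquad t\in[0,T],$$

where $B\in\mathbb R^{d\times k}$, $\Sigma\succ0$, and $W$ is a Brownian motion independent of $\Theta$. The trader knows the parameters and observes the filtration $\mathcal F$ generated by $F$. She may also use independent randomization.

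The strength of the signals is described by

$$G=B^\top\Sigma^{-1}B,$$

whose eigenvalues we denote by $\lambda_1,\dots,\lambda_k$. The quantity $\theta^\top G\theta$ is the squared Sharpe ratio available in state $\theta$.

We call a factor *symmetric with rate $r$* if it takes the values $\pm1$, starts from the uniform law, and switches at rate $r>0$.

### 2.2 Cash Process and Objective Criterion

The trader's inventory is $Q_t=\mathfrak N+\int_0^t\nu_u\,du$. She trades at the price $F_t+\beta(Q_t-\mathfrak N)+a\nu_t$, where $\beta$ is symmetric and $a\succ0$. A speed $\nu$ is admissible if it is progressively measurable, square integrable, and gives $Q_T=0$.

She maximizes expected terminal cash less the penalty $\mathbb E\int_0^TQ_t^\top\phi\,Q_t\,dt$, where $\phi\succeq0$. After integration by parts, this is a constant plus

$$\mathbb E\int_0^T\big(Q_t^\top B\Theta_t-\nu_t^\top a\nu_t-Q_t^\top\phi Q_t\big)\,dt. \tag{2.1}$$

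A linear change of assets leaves $G$ unchanged and makes $a=I$ and $\phi=\operatorname{diag}(\gamma_i^2)$. We use these coordinates unless stated otherwise. Define

$$S_i(t)=\frac{\sinh(\gamma_i(T-t))}{\gamma_i},\qquad c_i(t)=-\frac{S_i'(t)}{S_i(t)},\qquad h^i_t=\int_t^T\frac{S_i(u)}{S_i(t)}\,\mathbb E\big[(B\Theta_u)_i\mid\mathcal F_t\big]\,du,$$

with $S_i(t)=T-t$ when $\gamma_i=0$. The Almgren–Chriss strategy is $\nu^i=-c_iQ^i$. The *gain* of a strategy is the amount by which its objective exceeds that of the Almgren–Chriss strategy.

**Proposition 2.1.** *The relation $\nu^i=-c_iQ^i+w^i$ is a bijection between admissible speeds and square-integrable progressively measurable processes $w$. The gain is*

$$\mathcal G(w)=\mathbb E\int_0^T\big(h_t^\top w_t-|w_t|^2\big)dt=V-\mathbb E\int_0^T\big|w_t-\tfrac12h_t\big|^2dt,\qquad V=\tfrac14\,\mathbb E\int_0^T|h_t|^2dt. \tag{2.2}$$

*Proof.* See Appendix A. ∎

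The optimal adjustment is therefore $w=h/2$, which is the multi-asset form of the strategy of Casgrain and Jaimungal (2019). The optimal gain is $V$.

## 3. Reduction to One Factor

### 3.1 An Information Inequality

Let $I_t(G)$ be the mutual information between the paths of $\Theta$ and $F$ on $[0,t]$. For identically distributed factors, let $\iota_t(\lambda)$ be the same quantity when $d=k=1$ and $G=\lambda$.

**Theorem 3.1.** *If the factors are independent and identically distributed, then*

$$I_t(G)\ge\sum_{i=1}^k\iota_t(\lambda_i),$$

*with equality when $G$ is diagonal.*

*Proof.* See Appendix B.1. ∎

Among all markets with a given spectrum, prices thus reveal least when the factors are not mixed. The inequality is in the spirit of Zamir and Feder (1993), and Carmon, Shamai and Weissman (2015) study the same comparison for channels with intersymbol interference. Our proof combines the identity of Guo, Shamai and Verdú (2005) with monotonicity of estimation error in the matrix signal-to-noise ratio, as used by Reeves, Pfister and Dytso (2018). Its analogue for static vectors may well be known.

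### 3.2 The Value of Linear Strategies

Call a strategy *linear* if $w_t$ is an affine functional of the observed path, with deterministic coefficients. By (2.2), the best linear strategy replaces $h$ by its linear least-squares projection. Write $V_{\rm lin}$ for its gain.

For the rest of this section we assume:

- **(A1)** The factors are identically distributed and centered, and $\mathbb E[\Theta^j_u\mid\Theta^j_t]=e^{-\kappa(u-t)}\Theta^j_t$ for some $\kappa\ge0$ and all $u\ge t$.
- **(A2)** The matrices $a$ and $\phi$ are scalar multiples of $\Sigma$.

Assumption (A1) covers copies of any centered stationary two-state chain. It also covers chains that are redrawn from a centered law at Poisson times. Proportionality of costs to covariance is the leading specification of Gârleanu and Pedersen (2013). In our coordinates, (A2) reads $\Sigma=\sigma^2I$ and $\gamma_i=\gamma$.

Let $v(\lambda)$ and $\ell(\lambda)$ be the optimal gain and the best linear gain for one asset and one factor, with $B=\sigma\sqrt\lambda$ and the same $\sigma,\gamma,T$.

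**Theorem 3.2.** *Under (A1) and (A2), for all $d$, $k$ and $B$,*

$$\sum_{i=1}^k\ell(\lambda_i)=V_{\rm lin}\le V\le\sum_{i=1}^kv(\lambda_i).$$

*The last inequality is an equality when $G$ is diagonal. Consequently, the infimum of $V_{\rm lin}/V$ over all $d,k,B$ with $V>0$ equals its infimum over one-factor markets.*

*Proof.* See Appendix B.2. ∎

Both bounds are computed from one-factor problems. The linear strategy runs one scalar Kalman–Bucy filter along each eigenvector of $G$.

**Corollary 3.3.** *Suppose (A2) holds, the factors are symmetric with a common rate $r$, and $B\ne0$.*

*(i) For every horizon, $V_{\rm lin}\ge\frac34V$.*

*(ii) With $K_0,K_1$ the modified Bessel functions of the second kind,*

$$\liminf_{T\to\infty}\frac{V_{\rm lin}}V\ \ge\ \rho:=\inf_{s>0}\ \frac{\sqrt{1+s}-1}{\sqrt{1+s}+1}\cdot\frac{K_1(1/s)+K_0(1/s)}{K_1(1/s)-K_0(1/s)}.$$

*No larger constant holds for all $B$.*

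*Proof.* See Appendix B.3. ∎

Numerical evaluation gives $\rho\approx0.88$.

## 4. Computing the Optimal Strategy

We now drop (A1) and (A2). Define

$$r_j=\min_{x\ne x'}\sqrt{C^j_{xx'}C^j_{x'x}},\qquad R=\operatorname{diag}(r_1,\dots,r_k).$$

Our spectral condition, with margin $\delta\in(0,1)$, is that there is a diagonal matrix $D$ with

$$0\preceq D-G\preceq(1-\delta)R. \tag{S}$$

It holds whenever $G\preceq(1-\delta)R$. For symmetric factors with a common rate, this sufficient condition says that the top eigenvalue of $G$, multiplied by the mean length of a regime, is less than one. Condition (S) also allows arbitrarily strong signals, since it does not restrict the diagonal of $G$.

Let $L\ge2$ bound $d$, $k$, $T$, the $\gamma_i$, the number of states of each factor, and the norms of $B,\Sigma,\Sigma^{-1}$. Assume that all off-diagonal entries of the generators lie in $[1/L,L]$. We treat $D$ as part of the input. Operations are arithmetic operations, evaluations of elementary functions, and uniform or Gaussian draws.

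### 4.1 Decoupling the Filter

Take a grid $t_m=m\Delta$ and freeze the drift at $B\Theta_{t_m}$ on each step. In this discretized model, the posterior of $\theta=(\Theta_{t_0},\dots,\Theta_{t_n})$ at time $t_n$ is

$$\mu(\theta)\propto\mathbb P(\theta)\exp\sum_{m<n}\Big(\theta_m^\top B^\top\Sigma^{-1}(F_{t_{m+1}}-F_{t_m})-\tfrac\Delta2\theta_m^\top G\theta_m\Big).$$

Set $M\theta=\big(\sqrt\Delta\,(D-G)^{1/2}\theta_m\big)_{m<n}$. Then

$$\mu(\theta)\propto e^{|M\theta|^2/2}\prod_{j=1}^k\mu_j(\theta^j), \tag{4.1}$$

where $\mu_j$ is the law of the $j$th chain, reweighted by positive functions of its state at single dates. A *sweep* consists of two steps.

1. Given $\theta$, draw $g=M\theta+Z$, with $Z$ standard Gaussian.
2. Given $g$, draw $\theta$ from the law proportional to $e^{g^\top M\theta}\prod_j\mu_j(\theta^j)$.

The second law is a product over factors, so this step consists of $k$ separate forward-filtering, backward-sampling passes. The Gaussian variable is the classical Hubbard–Stratonovich device.

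**Proposition 4.1.** *Assume (S) and $\Delta\le\delta L^{-6}$. For every observed price path, the sweep is reversible for $\mu$, and its spectrum on mean-zero functions lies in $[0,1-\delta/2]$.*

*Proof.* See Appendix C.1. ∎

This spectral gap does not depend on the number of factors, the horizon or the data.

### 4.2 The Algorithm

For a Lipschitz path $y$, define the filter along $y$ by

$$\pi^y_t(x)\propto\mathbb E\Big[\mathbf 1_{\{\Theta_t=x\}}\exp\int_0^t\big(\Theta_u^\top B^\top\Sigma^{-1}\dot y_u-\tfrac12\Theta_u^\top G\Theta_u\big)du\Big]. \tag{4.2}$$

This is the version of the posterior that is continuous in the observed path (Clark, 1978).

**Theorem 4.2.** *Assume (S), and let $\varepsilon\in(0,1)$. Each of the following can be done with a number of operations polynomial in $L$, $1/\delta$ and $1/\varepsilon$.*

*(i) Produce online a piecewise constant adjustment $w$ with $\mathcal G(w)\ge V-\varepsilon$.*

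*(ii) Given $t$ and a piecewise linear path $y$ with at most $L$ pieces and $|\dot y|\le L$, compute all one-factor marginals of $\pi^y_t$ to within $\varepsilon$, with probability at least $2/3$.*

*Proof.* See Appendix C.2. ∎

## 5. Limits on Efficient Learning

For symmetric factors of rate one, Theorem 4.2 applies to every $G\preceq cI$ with $c<1$. The value one cannot be improved.

**Theorem 5.1.** *Fix $c>1$. Consider symmetric factors of rate one, with $B=I$ and $0\prec G\preceq cI$. If a randomized algorithm performs the task in Theorem 4.2(ii) for all such markets in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* See Appendix D. ∎

Theorem 5.1 concerns specially chosen paths, so it does not bound expected profits. For that we use a cryptographic assumption.

**(K)** There are polynomially bounded integers $m(n),q(n)$ and a polynomial-time samplable matrix $\mathsf A\in\mathbb Z_q^{m\times n}$ with the following properties. The map $x\mapsto\mathsf Ax\bmod q$ is injective on $\{0,1\}^n$ with probability tending to one. For uniform $x$, no randomized polynomial-time algorithm inverts it with non-negligible probability.

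This is a knapsack assumption of the kind studied by Impagliazzo and Naor (1996). Micciancio and Peikert (2013) relate such functions to worst-case lattice problems.

Call a strategy *efficient* if it is a randomized polynomial-time algorithm that receives the market parameters, reads prices to polynomially many digits, and outputs a piecewise constant $w$ online.

**Theorem 5.2.** *Assume (K), and fix $p>0$. There is a polynomial-time samplable sequence of markets, with symmetric factors of a common rate and $L$ polynomial in $n$, such that $\mathbb E V\ge\frac1{48}-o(1)$, while every efficient strategy has expected gain at most $n^{-p}$ for all large $n$.*

*Proof.* See Appendix E. ∎

These markets satisfy (A1), and their regimes last much longer than the trading horizon. Their illiquid assets carry enough information to predict a liquid one, but extracting that information is computationally hard.

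## 6. Numerical Example

Consider symmetric factors of rate $r$ under (A2). The table gives the long-run fraction of a factor's variance explained by each one-factor filter, as a function of $s=\lambda/r$. The entries are evaluations of the formulas in Appendix B.3.

| $s$ | 1 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| Kalman–Bucy | 0.172 | 0.420 | 0.537 | 0.642 | 0.754 | 0.819 |
| Wonham | 0.177 | 0.463 | 0.605 | 0.729 | 0.851 | 0.910 |
| Ratio | 0.970 | 0.907 | 0.887 | 0.880 | 0.887 | 0.900 |

Now take 100 factors. Suppose $G/r$ has one eigenvalue equal to $100$ and 99 eigenvalues equal to $1$. Whatever its eigenvectors, Theorem 3.2 shows that 100 scalar Kalman filters earn a long-run fraction of at least

$$\frac{100(0.819)+99(0.172)}{100(0.910)+99(0.177)}\approx0.91$$

of the gain obtained with the full $2^{100}$-state filter.

## 7. Conclusion

We have identified two regimes in which a trader can avoid the exponentially large filter. Under (A1) and (A2), mixing the factors cannot make the worst case for linear strategies any worse than it is with one factor. Under (S), repeated one-factor computations approximate the optimum to any accuracy. Under (K), no efficient strategy has a constant-factor guarantee in general.

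Several questions remain open. Theorem 3.2 does not cover factors with different time scales. The threshold in (S) is sharp for arbitrary paths, but the threshold for paths generated by the model may be higher. It would also be useful to treat price jumps whose intensities depend on many factors at once.

## Appendix A. Proof of Proposition 2.1

The problem separates over assets, so we drop the index $i$. Note that $c(t)\le\gamma+1/(T-t)$.

If $\nu$ is admissible, then $-Q_t/(T-t)$ is the average of $\nu$ over $[t,T]$. Hardy's inequality shows that $w=\nu+cQ$ is square integrable. Conversely, a given $w$ determines

$$Q_t=\mathfrak N\frac{S(t)}{S(0)}+\int_0^t\frac{S(t)}{S(u)}w_u\,du. \tag{A.1}$$

Since $S(t)$ is comparable to $T-t$, the dual Hardy inequality shows that $cQ$ is square integrable. The Cauchy–Schwarz inequality gives $Q_t\to0$ as $t\to T$.

From $c'=c^2-\gamma^2$ we obtain

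$$\nu^2+\gamma^2Q^2=w^2-(cQ^2)'.$$

Moreover, $c(t)Q_t^2\to0$ because $Q_t^2\le(T-t)\int_t^T\nu_u^2\,du$. The costs in (2.1) therefore equal $c(0)\mathfrak N^2+\int_0^Tw_t^2\,dt$.

By (A.1), Fubini's theorem and conditioning on $\mathcal F_u$, the expected revenue equals its value at $w=0$ plus $\mathbb E\int_0^Th_uw_u\,du$. This proves (2.2). ∎

## Appendix B. Proofs for Section 3

We use two standard identities. Let $\xi$ be a bounded vector-valued process independent of a Brownian motion $W'$, and let $Y_u=\sqrt s\int_0^u\xi_v\,dv+W'_u$ on $[0,t]$. Then

$$I(\xi;Y)=\frac s2\int_0^t\mathbb E\big|\xi_u-\mathbb E[\xi_u\mid Y_{[0,u]}]\big|^2du \tag{B.1}$$

by Duncan (1970). This quantity is absolutely continuous in $s\ge0$, with

$$\frac d{ds}I(\xi;Y)=\frac12\int_0^t\mathbb E\big|\xi_u-\mathbb E[\xi_u\mid Y_{[0,t]}]\big|^2du, \tag{B.2}$$

by Guo, Shamai and Verdú (2005) and Zakai (2005).

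### B.1 Proof of Theorem 3.1

Let $e_1,\dots,e_k$ be orthonormal eigenvectors of $G$. By the singular value decomposition of $\Sigma^{-1/2}B$, observing $F$ is equivalent, up to independent noise, to observing

$$dY^i_u=\sqrt{\lambda_i}\;e_i^\top\Theta_u\,du+dW'^{\,i}_u,\qquad i=1,\dots,k. \tag{B.3}$$

Let $Y^{(s)}$ be the observation on $[0,t]$ in which each $\lambda_i$ is replaced by $\min(\lambda_i,s)$. Put $f(s)=I(\Theta;Y^{(s)})$. Then $f(0)=0$, and $f(s)=I_t(G)$ for large $s$.

Between consecutive distinct values among $0,\lambda_1,\dots,\lambda_k$, the set $P=\{i:\lambda_i>s\}$ is fixed, and the channels outside $P$ do not depend on $s$. Apply the chain rule, and then apply (B.2) conditionally on those channels. This shows that $f$ is absolutely continuous and

$$f'(s)=\frac12\sum_{i\in P}\int_0^t\mathbb E\operatorname{Var}\big(e_i^\top\Theta_u\mid Y^{(s)}\big)\,du.$$

Let $\bar Y^{(s)}$ be the observation in which all $k$ channels have strength $s$. We can generate $Y^{(s)}$ from $\bar Y^{(s)}$ by rescaling and adding independent noise. Replacing $Y^{(s)}$ by $\bar Y^{(s)}$ therefore decreases each expected conditional variance.

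After a rotation, $\bar Y^{(s)}$ consists of $k$ independent one-factor observations of strength $s$. The factors remain independent given it, and they are identically distributed. Hence

$$\mathbb E\operatorname{Cov}(\Theta_u\mid\bar Y^{(s)})=m_u(s)\,I,$$

where $m_u(s)$ is the one-factor smoothing error. By (B.2),

$$f'(s)\ge\frac{|P|}2\int_0^tm_u(s)\,du=\#\{i:\lambda_i>s\}\;\iota_t'(s).$$

Integrating over $s$ proves the inequality. When $G$ is diagonal, the factors and their channels are independent, so equality holds. ∎

### B.2 Proof of Theorem 3.2

Write $\widehat\Theta_t=\mathbb E[\Theta_t\mid\mathcal F_t]$. By (A1) and (A2), $h_t=\omega(t)B\widehat\Theta_t$, where

$$\omega(t)=\int_0^{\tau}e^{-\kappa u}\,\frac{\sinh(\gamma(\tau-u))}{\sinh(\gamma\tau)}\,du,\qquad\tau=T-t.$$

The fraction equals $\cosh(\gamma u)-\coth(\gamma\tau)\sinh(\gamma u)$, or $1-u/\tau$ when $\gamma=0$. It increases with $\tau$. Thus $\omega$ is nonincreasing and $\omega(T)=0$.

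Put $E_t(G)=\int_0^t\mathbb E|G^{1/2}\widehat\Theta_u|^2du$. Integration by parts in (2.2) gives

$$V=\frac{\sigma^2}4\int_0^TE_t(G)\,d\big(-\omega(t)^2\big).$$

By (B.1) and Theorem 3.1,

$$E_t(G)=\operatorname{tr}G\int_0^t\mathbb E(\Theta^1_u)^2du-2I_t(G)\le\sum_iE_t(\lambda_i).$$

Integrating against the positive measure $d(-\omega^2)$ gives $V\le\sum_iv(\lambda_i)$, with equality for diagonal $G$.

The processes $e_i^\top\Theta$ are centered and mutually uncorrelated, and each has the covariance function of $\Theta^1$. The linear projection of $e_i^\top\Theta_t$ on the observations (B.3) therefore uses only channel $i$. Its second moment is the same as in the one-factor market of strength $\lambda_i$. By (2.2), $V_{\rm lin}=\sum_i\ell(\lambda_i)$.

Finally, a ratio of sums is at least the smallest ratio of corresponding terms. This proves the last assertion. ∎

### B.3 Proof of Corollary 3.3

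By Theorem 3.2, it suffices to treat one factor of strength $\lambda>0$. Its filter (Wonham, 1964) satisfies

$$d\widehat\Theta=-2r\widehat\Theta\,dt+\sqrt\lambda\,(1-\widehat\Theta^2)\,d\widehat W,\qquad\widehat\Theta_0=0,$$

where $\widehat W$ is the innovation Brownian motion. Thus $e(t)=\mathbb E\widehat\Theta_t^2$ obeys

$$e'=-4re+\lambda\,\mathbb E(1-\widehat\Theta^2)^2\le-4re+\lambda(1-e).$$

The second moment $x(t)$ of the Kalman–Bucy estimate solves

$$x'=-4rx+\lambda(1-x)^2,\qquad x(0)=0.$$

Since $(1-x)^2\ge\frac34-x$, comparison of the two linear differential inequalities gives $x\ge\frac34e$. The two gains are the integrals of $x$ and $e$ against the same nonnegative weight. This proves (i).

Let $s=\lambda/r$. The Riccati equation gives

$$x(\infty)=\frac{\sqrt{1+s}-1}{\sqrt{1+s}+1}.$$

The filter is an ergodic diffusion on $(-1,1)$, with stationary density proportional to

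$$(1-m^2)^{-2}\exp\Big(-\frac2{s(1-m^2)}\Big).$$

Under $m=\tanh(z/2)$, the density of $z$ is proportional to $(1+\cosh z)e^{-\cosh z/s}$, and $m^2=(\cosh z-1)/(\cosh z+1)$. Since $K_j(u)=\int_0^\infty e^{-u\cosh z}\cosh(jz)\,dz$,

$$e(\infty)=\frac{K_1(1/s)-K_0(1/s)}{K_1(1/s)+K_0(1/s)}.$$

The weight $\omega(t)$ is bounded and tends to $1/(2r+\gamma)$ as $T-t\to\infty$. Hence $\ell(\lambda)/v(\lambda)\to x(\infty)/e(\infty)$. This proves the bound in (ii), and one-factor markets show that it is sharp. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.1

**Step 1: a covariance bound for one factor.** This step uses the projective contraction familiar from filter stability (Atar and Zeitouni, 1997).

Let $P=e^{\Delta C^j}$ and $\eta=r_j\Delta e^{-L^2\Delta}$. Exit rates are at most $L^2$, so for $x\ne x'$,

$$\Delta C^j_{xx'}e^{-L^2\Delta}\le P_{xx'}\le L^2\Delta,\qquad P_{xx}\ge e^{-L^2\Delta}.$$

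We claim that

$$\frac{P_{xz}P_{x'z'}}{P_{xz'}P_{x'z}}\ge\eta^2\quad\text{for all }x,x',z,z'. \tag{C.1}$$

The ratio is one if $x=x'$ or $z=z'$. Otherwise, if both entries in the denominator are diagonal, it is at least $P_{xx'}P_{x'x}\ge\eta^2$. In the remaining cases it is at least $\Delta e^{-2L^2\Delta}/L^4$, which is at least $\eta^2$ because $\Delta\le L^{-6}$.

Reweight the chain by arbitrary positive single-date weights. The result is an inhomogeneous Markov chain whose transition matrices are diagonal rescalings of $P$. They also satisfy (C.1).

Take two rows of such a matrix. Let $y\ge y'$ be their masses on the set where the first exceeds the second, and put $u=\sqrt{y(1-y')}$ and $u'=\sqrt{y'(1-y)}$. Then $u+u'\le1$, and (C.1) gives $u'\ge\eta u$. The total variation distance between the rows is

$$y-y'=u^2-u'^2\le\tau:=\frac{1-\eta}{1+\eta}.$$

Each step therefore contracts oscillations by $\tau$. Since the states lie in $[-1,1]$,

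$$|\operatorname{Cov}(\theta^j_m,\theta^j_{m'})|\le\tau^{|m-m'|}.$$

The covariance matrix of the path thus has norm at most $(1+\tau)/(1-\tau)=1/\eta$.

Under any linear tilt of $\prod_j\mu_j$, the factors remain independent. Condition (S) then gives

$$\|\operatorname{Cov}(M\theta)\|\le e^{L^2\Delta}\big\|(D-G)^{1/2}R^{-1}(D-G)^{1/2}\big\|\le e^{L^2\Delta}(1-\delta)\le\alpha:=1-\tfrac\delta2. \tag{C.2}$$

**Step 2: adding the interaction.** We follow Bauerschmidt and Bodineau (2019). For $s\in(0,1]$ and any vector $b$, let $\theta$ have law proportional to

$$e^{s|M\theta|^2/2+b^\top\theta}\prod_j\mu_j(\theta^j).$$

The variable $g=\sqrt s\,M\theta+Z$ has density proportional to

$$e^{-|g|^2/2}\sum_\theta e^{\sqrt s\,g^\top M\theta+b^\top\theta}\prod_j\mu_j(\theta^j).$$

By (C.2), the Hessian of its negative logarithm is at least $(1-s\alpha)I$. The Brascamp–Lieb (1976) inequality gives $\operatorname{Cov}(g)\preceq(1-s\alpha)^{-1}I$. Since $\operatorname{Cov}(g)=I+s\operatorname{Cov}(M\theta)$,

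$$\|\operatorname{Cov}(M\theta)\|\le\frac\alpha{1-s\alpha}. \tag{C.3}$$

**Step 3: the spectral gap.** We use the localization argument of Chen and Eldan (2022). Draw $\theta\sim\mu$ and observe $X_s=sM\theta+W'_s$ for $s\in[0,1]$. The conditional law of $\theta$ at time $s$ depends only on $X_s$. It has the form in Step 2, with $1-s$ in place of $s$.

For a function $f$ of $\theta$, put $U(s)=\mathbb E\operatorname{Var}(f\mid X_s)$. The filtering equation, the Cauchy–Schwarz inequality and (C.3) give

$$U'(s)=-\mathbb E\big|\operatorname{Cov}(f,M\theta\mid X_s)\big|^2\ge-\frac{\alpha}{1-(1-s)\alpha}\,U(s).$$

Hence $U(1)\ge(1-\alpha)U(0)$.

The pair $(\theta,X_1)$ has the law of $(\theta,g)$ in the sweep. The sweep operator is $\mathsf Pf=\mathbb E[\mathbb E[f\mid g]\mid\theta]$, which is self-adjoint and nonnegative on $L^2(\mu)$. For mean-zero $f$,

$$\langle f,\mathsf Pf\rangle=\operatorname{Var}\big(\mathbb E[f\mid g]\big)=U(0)-U(1)\le\alpha\operatorname{Var}f.\qquad∎$$

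### C.2 Proof of Theorem 4.2

Below, $c_L$ denotes a quantity bounded by a fixed polynomial in $L$.

**Sampling.** Start the sweeps from $\prod_j\mu_j$. Since $0\le|M\theta|^2\le T\sum_jr_j\le L^3$, its density with respect to $\mu$ is at most $e^{L^3/2}$. By Proposition 4.1, the total variation error after $N$ sweeps is at most

$$e^{L^3/4}(1-\delta/2)^N.$$

A sweep costs $c_L/\Delta$ operations. Independent runs therefore estimate all the marginals $\mu(\theta^j_n=x)$ with mean squared error $\zeta^2$, at cost polynomial in $L,1/\delta,1/\Delta,1/\zeta$. This holds uniformly in the observed path.

**Part (i).** Fix $t\in[t_n,t_{n+1})$. Let $\bar{\mathbb P}$ be the law of $(\Theta,F)$ on $[0,t]$ with the drift frozen on each step before $t_n$ and set to zero after $t_n$.

The probability that some factor switches in a given step is at most $c_L\Delta$. Girsanov's theorem therefore bounds the relative entropy of $\mathbb P$ with respect to $\bar{\mathbb P}$ by $c_L\Delta$. By Pinsker's inequality, their total variation distance is at most $c_L\sqrt\Delta$.

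The expected total variation distance between two conditional laws is at most twice the distance between the joint laws. Under $\bar{\mathbb P}$, the posterior of the grid values is $\mu$. Allowing also for a switch between $t_n$ and $t$, we obtain

$$\mathbb E\big|\mathbb P(\Theta^j_t=x\mid\mathcal F_t)-\mu(\theta^j_n=x)\big|\le c_L\sqrt\Delta.$$

The same bound holds for the squared difference.

By the Markov property,

$$h^i_t=\sum_{j,x}H_{ij}(t,x)\,\mathbb P(\Theta^j_t=x\mid\mathcal F_t),\qquad H_{ij}(t,x)=B_{ij}\int_t^T\frac{S_i(u)}{S_i(t)}\sum_{z}\big(e^{(u-t)C^j}\big)_{xz}\,z\,du.$$

We have $|H_{ij}|\le L(T-t)$ and $c_i(t)\le L+1/(T-t)$. So $H_{ij}$ is $c_L$-Lipschitz in $t$, and it can be evaluated to accuracy $\zeta$ by quadrature.

On $[t_n,t_{n+1})$, set $w=\hat h/2$, where $\hat h$ uses $H(t_n,\cdot)$ and the estimated marginals. By (2.2),

$$V-\mathcal G(w)\le c_L(\sqrt\Delta+\zeta^2).$$

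Polynomially small $\Delta$ and $\zeta$ make this at most $\varepsilon$.

**Part (ii).** Choose the grid so that $t$ is a grid point. The exponent in (4.2) and its frozen version are both bounded in absolute value by some $b\le c_L$. They differ by at most $c_L\Delta$ times the number of switches.

Under the prior, the number of switches is dominated by a Poisson variable of mean $L^4$. It exceeds some $N_0$, polynomial in $L$ and $\log(1/\zeta)$, with probability at most $\zeta e^{-2b}$. Under either reweighted law, this event has probability at most $\zeta$.

The two laws are therefore within $O(\zeta+c_LN_0\Delta)$ in total variation. Choose $\zeta$ and then $\Delta$ polynomially small. The sampling bound, Chebyshev's inequality and a union bound over the at most $L^2$ marginals complete the proof. ∎

## Appendix D. Proof of Theorem 5.1

For a 3-regular graph with $n$ vertices and edge set $E$, put

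$$\mathrm{OPT}=\max_{z\in\{\pm1\}^n}\Big(-\sum_{uv\in E}z_uz_v\Big).$$

This is twice the maximum cut less $|E|$. Approximating it to within $\varepsilon_0n$ is NP-hard for some $\varepsilon_0>0$ (Berman and Karpinski, 1999). As in Galanis, Kalavasis and Kandiros (2024), we replace each vertex by a block with mean-field interaction. Here the state of a block is a path.

**Step 1: one block.** We may take $c$ rational. Fix a rational $c_0\in(1,c)$. The covariance operator of a symmetric factor on $\mathcal H=L^2[0,T_0]$ has kernel $e^{-2|t-u|}$, and its norm tends to one as $T_0\to\infty$. Fix an integer $T_0$ for which the norm exceeds $1/c_0$.

Let $m$ be the average of $N$ independent factor paths, and let $\mathbb Q_N$ be its law reweighted by $\exp(Nc_0\|m\|^2/2)$. Put $\Lambda(f)=\log\mathbb Ee^{\langle f,\Theta^1\rangle}$, with convex conjugate $\Lambda^*$.

The paths are bounded in $\mathcal H$. By Cramér's theorem in separable Banach spaces and Varadhan's lemma (Deuschel and Stroock, 1989), $\mathbb Q_N$ satisfies a large deviation principle. Its good rate function is $\Lambda^*(m)-c_0\|m\|^2/2$, up to an additive constant. Let $\mathcal M$ be the nonempty compact set of minimizers.

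Maximize $\langle m,f\rangle-\Lambda^*(m)-\|f\|^2/(2c_0)$ over $m$ and $f$ in either order. This shows that $m\in\mathcal M$ exactly when $c_0m$ maximizes

$$\Phi(f)=\Lambda(f)-\frac{\|f\|^2}{2c_0}.$$

The function $\Phi$ is even. By the choice of $T_0$, zero is not a local maximum.

Under any linear tilt, the covariance of a factor at two dates is nonnegative, because its $2\times2$ transfer matrices have positive determinant. Integrating the mixed second derivative of $\Lambda$ in the directions $(f-f')^+$ and $(f'-f)^+$ gives

$$\Phi(f\vee f')+\Phi(f\wedge f')\ge\Phi(f)+\Phi(f').$$

So $\mathcal M$ is closed under negation and pointwise maxima, and hence under absolute values. Choose a nonnegative $m_*\in\mathcal M$ of largest norm. Then $m_*\ne0$. Since $|m|\vee m_*\in\mathcal M$ for every $m\in\mathcal M$,

$$|m|\le m_*\quad\text{for all }m\in\mathcal M. \tag{D.1}$$

**Step 2: coupling the blocks.** Use $k=nN$ factors. Let $\mathsf E$ be the adjacency matrix of the graph, and set

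$$G=cI+(\eta\mathsf E-c_0I_n)\otimes\frac{\mathbf 1\mathbf 1^\top}{N},\qquad B=I,\qquad\Sigma=G^{-1}.$$

For small rational $\eta>0$, the spectrum of $G$ lies in a fixed compact subset of $(0,c]$. Define

$$Z_t=\mathbb E\exp\Big(-\frac12\int_0^t\Theta_u^\top G\Theta_u\,du\Big),$$

and let $Z^0_t$ be its value at $\eta=0$. With $m_v$ the average path in block $v$,

$$\frac{Z_{T_0}}{Z^0_{T_0}}=\mathbb E^{\mathbb Q_N^{\otimes n}}\exp\Big(-\eta N\sum_{uv\in E}\langle m_u,m_v\rangle\Big).$$

Fix $\zeta>0$, and call a block *bad* if its average is at distance at least $\zeta$ from $\mathcal M$. For large $N$, this has probability at most $e^{-bN}$, where $b>0$ does not depend on $\eta$ or $N$. Take $\eta\le b/(6T_0)$.

Replace each good average by a nearest point of $\mathcal M$, and each bad one by $m_*$. The sum over edges changes by at most $3n\sqrt{T_0}\,\zeta$, plus $6T_0$ for each bad block. For averages in $\mathcal M$, (D.1) and multilinearity at each date give

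$$-\sum_{uv\in E}\langle m_u,m_v\rangle\le\|m_*\|^2\,\mathrm{OPT}.$$

Since $\mathbb E^{\mathbb Q_N}\exp(6T_0\eta N\mathbf 1_{\rm bad})\le2$,

$$\frac1{\eta N}\log\frac{Z_{T_0}}{Z^0_{T_0}}\le\|m_*\|^2\,\mathrm{OPT}+3n\sqrt{T_0}\,\zeta+\frac{n\log2}{\eta N}.$$

For the reverse bound, let $z$ attain $\mathrm{OPT}$. For large $N$, each event $\|m_v-z_vm_*\|<\zeta$ has probability at least $e^{-\eta\zeta N}$. Thus

$$\frac1{\eta N}\log\frac{Z_{T_0}}{Z^0_{T_0}}\ge\|m_*\|^2\,\mathrm{OPT}-3n\sqrt{T_0}\,\zeta-n\zeta.$$

Choose $\zeta$ small, then $\eta$, and then $N$ large. All three are constants independent of the graph. It follows that computing $\log Z_{T_0}$ and $\log Z^0_{T_0}$ to within one is NP-hard.

**Step 3: using the filter.** Let $\chi_{ij}(t)$ be the mean of $\Theta^i_t\Theta^j_t$ under the filter $\pi^0_t$ along the constant path. Then

$$\frac d{dt}\log Z_t=-\frac12\sum_{i,j}G_{ij}\,\chi_{ij}(t). \tag{D.2}$$

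The forward equation for $\pi^0$ shows that $\chi_{ij}$ is Lipschitz, with a constant polynomial in $k$.

Let $y$ be constant on $[0,t]$ and linear on $[t,t+\varsigma]$, with increment equal to the $j$th column of $\Sigma$. By (4.2), $\pi^y_{t+\varsigma}$ is within $\mathrm{poly}(k)\,\varsigma$ of $\pi^0_t$ reweighted by $e^{x_j}$. Since $\pi^0_t$ is invariant under $x\mapsto-x$, the mean of $x_i$ under this reweighted law is $\tanh(1)\,\chi_{ij}(t)$.

With horizon $T_0+1$ and polynomially small $\varsigma$, the assumed algorithm computes each $\chi_{ij}(t)$ to inverse polynomial accuracy. Taking medians of repeated calls makes the failure probability negligible. Quadrature in (D.2) gives $\log Z_{T_0}$ to within one, and likewise $\log Z^0_{T_0}$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix E. Proof of Theorem 5.2

We use the theorem of Goldreich and Levin (1989). If $f$ is one-way and $x,s$ are independent uniform bit strings, then no randomized polynomial-time algorithm predicts $s^\top x\bmod2$ from $(f(x),s)$ with non-negligible advantage.

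**The market.** We may take $p$ to be an integer. Put $\epsilon=n^{-p-1}$. Draw $\mathsf A$ as in (K), with entries in $\{0,\dots,q-1\}$, and draw $s$ uniformly from $\{0,1\}^n$. Let $b$ be the least integer with $2^b\ge(m+1)n/\epsilon$.

Take $k=1+n+(m+1)b$ symmetric factors of rate $\epsilon/k$, and identify each factor $\Theta^j$ with the bit $(1+\Theta^j)/2$. Group them into a bit $x_0$, a string $x\in\{0,1\}^n$, and $b$-bit integers $u_0,\dots,u_m$. Write $\Theta^0$ for the factor representing $x_0$.

Let $T=1$ and $\phi=0$, and let the noises of the assets be independent. One *liquid* asset has drift $\Theta^0$, volatility $1/\epsilon$ and temporary impact one. There are also $m+1$ *signal* assets. Their drifts are the integers

$$x_0+s^\top x+2u_0,\qquad(\mathsf Ax)_l+qu_l\quad(l=1,\dots,m), \tag{E.1}$$

each less its mean. These drifts are linear in $\Theta$ and polynomially bounded.

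Give the signal assets volatility $1/(n(m+1))$. Choose their temporary impact polynomially large, so that by (2.2) they contribute at most $\epsilon$ to the gain of any strategy. After normalizing to $a=I$, the parameter $L$ is polynomial in $n$.

**The optimal gain.** With probability at least $1-\epsilon$, no factor switches. By Chebyshev's inequality, rounding the signal assets' average returns over $[0,1/n]$, with the means added back, then recovers all the integers in (E.1) with probability $1-o(1)$.

These integers determine $\mathsf Ax\bmod q$. With probability $1-o(1)$, this determines $x$, and hence $x_0$. Thus $\mathbb E(\widehat\Theta^0_t)^2\to1$ uniformly for $t\ge1/n$.

For the liquid asset, $h_t=\omega(t)\widehat\Theta^0_t$, where $0\le\omega\le1$ and $\omega(t)\to(1-t)/2$. By (2.2),

$$\mathbb EV\ge\frac14\int_0^1\frac{(1-t)^2}4\,dt-o(1)=\frac1{48}-o(1).$$

**Efficient strategies.** The gain in the liquid asset is

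$$\mathbb E\int_0^1\big(\omega(t)\Theta^0_tw^0_t-(w^0_t)^2\big)\,dt.$$

Clipping $w^0$ to $[-1,1]$ cannot decrease the integrand. It therefore suffices to bound $\mathbb E\int_0^1\omega\,\Theta^0w^0\,dt$ for clipped strategies.

Modify the experiment in three ways.

1. Freeze all factors at their initial values.
2. Remove the drift from the observed price of the liquid asset.
3. In (E.1), reduce $x_0+s^\top x$ modulo $2$ and each $(\mathsf Ax)_l$ modulo $q$.

Each change moves the joint law of $\Theta^0$ and the observations by at most $\epsilon$ in total variation. For the second, use Girsanov's theorem and Pinsker's inequality. The third amounts to shifting each uniform variable $u_l$ by at most $n$.

In the modified experiment, prices can be simulated efficiently from $\mathsf A$, $s$, $\mathsf Ax\bmod q$ and the bit $z=x_0+s^\top x\bmod2$. This bit is uniform and independent of $(\mathsf A,s,x)$, so the simulator can draw it itself.

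Run the strategy on the simulated prices and compute $\xi=\int_0^1\omega\,w^0\,dt\in[-1,1]$. Guess $x_0=1$ with probability $(1+\xi)/2$. This predicts $x_0$, and hence $s^\top x\bmod2$, with advantage $\mathbb E[\Theta^0\xi]/2$.

By (K) and the Goldreich–Levin theorem, the advantage is at most negligible. The total expected gain is therefore at most $O(\epsilon)$ plus a negligible term, which is less than $n^{-p}$ for large $n$. ∎
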